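# Last-Iterate Convergence at the Optimal Rate in Large Zero-Sum Games with Sampled Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical model of repeated zero-sum play, each player draws an action from a mixed strategy and then sees the loss of each of its own actions against the opponent's draw. With $d$ actions, time averages of no-regret play have duality gap of order $\sqrt{\log d/t}$. For the strategies actually played, known guarantees lose either a power of $d$ or a power of $t$. We remove both losses. We give a self-play method whose gap is $O(\log(dt)/\sqrt t)$ in every round, with high probability, and an uncoupled method, using no communication or shared randomness, whose gap is $O(\log^2(dt)/\sqrt t)$. These rates are optimal for large games up to logarithmic factors. We also show that no method that treats the feedback as a generic noisy gradient can have an exponent above $2/5$ with polylogarithmic dependence on $d$.

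## 1 Introduction

Two players who run Hedge against each other's sampled actions find an $\varepsilon$-equilibrium of a zero-sum game in $O(\log d/\varepsilon^2)$ rounds [1, 2]. The logarithmic dependence on the number of actions makes this guarantee meaningful for very large games, such as those in preference learning [3]. However, it concerns time averages. The strategies in use need not converge [4, 5].

A **last-iterate** guarantee bounds the gap of the very strategies from which the actions are drawn. This restricts exploration, because every sample must come from a strategy that is already nearly optimal. In a large game, most actions are never drawn at all.

We ask whether the restriction has a price. Can the played strategies converge at rate $t^{-1/2}$, with only **polylogarithmic** dependence on $d$, from **sampled** actions? We show that they can, even when the players cannot communicate.

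**Organization.** Section 2 treats self-play, where the two sides may exchange one number per round. Section 3 removes the exchange. Section 4 gives lower bounds. Each method comes with an informal continuous-time calculation. The proofs, which do not rely on these calculations, are in the appendix.

**Contribution.** The main result is Theorem 2. To our knowledge, it is the first last-iterate rate $\mathrm{polylog}(dt)/\sqrt t$ for uncoupled play with sampled actions. Theorem 1 saves a logarithm and allows noisy payoffs in self-play. Theorem 3 shows that both are optimal up to logarithms. Theorem 4 shows that neither can follow from a result on general noisy gradients.

**Prior work.** When players observe exact expected losses, the last iterate can converge at rate $1/t$ [6], with logarithmic dependence on $d$ in matrix games [7]. Sampling changes the picture: a broad class of optimal no-regret rules then fails to converge [5]. The preprint [8] studies convergence together with optimal regret for rules based on action counts.

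A sampled column is an unbiased gradient estimate, so results for noisy monotone games apply. These include a $t^{-1/7}$ rate [9] and an anytime $t^{-1/4}$ rate [10]. Their Euclidean constants are polynomial in $d$ for matrix games. The exploration–exploitation reduction of Fiegel et al. [11], applied to Hedge, keeps the logarithmic dependence on $d$ and gives $t^{-1/3}$ in expectation. We know of no better exponent with such dependence.

With bandit payoffs and observed opponent actions, [12] obtains $\widetilde O(d^2/\sqrt t)$ and Zhang [13] obtains $\widetilde O(\sqrt{d/t})$. These results use less payoff information than ours, and they are vacuous for $t<d$.

## 2 Self-play with sampled actions

Let $A\in[-1,1]^{m\times n}$ be unknown, and let $d\ge\max\{m,n,2\}$. The row player minimizes $x^\top Ax'$ and the column player maximizes it. Throughout, **a prime marks the column player's copy of a quantity**. The duality gap is
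$$\operatorname{gap}(x,x')=\max_j(A^\top x)_j-\min_i(Ax')_i .$$

In round $t$, the players choose mixed strategies $x_t,x'_t$ and independently draw $i_t\sim x_t$ and $i'_t\sim x'_t$. They then observe loss vectors $\ell_t\in[-1,1]^m$ and $\ell'_t\in[-1,1]^n$, respectively. We assume
$$\mathbb E[\ell_t\mid \text{past},i_t,i'_t]=Ae_{i'_t},\qquad \mathbb E[\ell'_t\mid \text{past},i_t,i'_t]=-A^\top e_{i_t}.\tag{A1}$$
The classical model is the special case
$$\ell_t=Ae_{i'_t},\qquad \ell'_t=-A^\top e_{i_t}.\tag{A2}$$

Operations on vectors are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. For a power of two $T$, *epoch $T$* consists of the rounds $T\le t<2T$. Fix $\delta\in(0,1)$ and write
$$L_t=\log(16dt/\delta).$$

*Damped Averaged Hedge* keeps an auxiliary distribution $u_t$, which is reset to uniform at the start of each epoch. Let $X_1$ be the uniform distribution. In epoch $T$, with $\eta=1/(14\sqrt T)$, the row player uses
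$$
\begin{gathered}
x_t=\frac{X_t+\sqrt T\,u_t}{t+\sqrt T},\qquad f_t=\frac{u_t}{x_t},\qquad w_t=f_t(i_t),\\
X_{t+1}=X_t+u_t,\qquad u_{t+1}\propto\frac{u_t\exp(-\eta w'_t\ell_t)}{1+f_t/(9T)}.
\end{gathered}\tag{DAH}
$$
The column player uses the same rule with primed and unprimed symbols exchanged. Only the importance weights $w_t$ and $w'_t$ pass between the two sides.

### 2.1 Continuous-time illustration

Suppose $x=X/t$ and $\dot X=u$. Then $u=x+t\dot x$ is a long extrapolation of the played strategy. If the auxiliary strategies have small regret, the played strategies have small gap. The obstacle is that the samples come from $x$. Reweighting them to $u$ has second moment
$$\chi=\sum_i u(i)^2/x(i),$$
which is large whenever $u$ moves to rarely played actions.

Let $u\propto\exp(-\eta\int_T^t Au'\,ds)\,X(T)/X(t)$. Then
$$\frac{d}{dt}\log u(i)=\eta\langle u-e_i,Au'\rangle-\frac{d}{dt}\log X(i)+\frac{\chi}{t}.$$
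Integrating over part of an epoch gives
$$\eta\int_T^t\langle u-e_i,Au'\rangle\,ds\le O(\log(dT))-\int_T^t\frac{\chi}{s}\,ds .$$
Thus division by $X$ costs each comparator only a logarithm, and it lowers the regret in proportion to $\chi$. Sampling adds about $\eta^2\int\chi$ to the *opponent's* bound. When $\eta^2\lesssim 1/T$, the first effect cancels the second in the sum of the two regrets.

### 2.2 Discrete-time convergence analysis

**Theorem 1.** *Assume (A1). With probability at least $1-\delta$, DAH satisfies*
$$\operatorname{gap}(x_t,x'_t)\le\frac{230\,L_t}{\sqrt t}\qquad\text{for all }t\ge1.$$

The method takes $O(d)$ time per round and does not depend on $\delta$ or on a horizon.

**Related prior work.** Playing the running average of an auxiliary learner is the reduction of [7]; see also [14]. The closest algorithm is Zhang's [13]. As we understand it, that algorithm also averages auxiliary exponential weights and corrects them to absorb estimation variance. We do not claim this template, and Theorem 1 is a full-information counterpart in which no power of $d$ remains. Negative regret terms pay for importance weighting in [15], and they cancel across players in [16].

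## 3 Uncoupled play

We now require each player to act using only its own past actions, its own loss vectors, and the constants $d$ and $\delta$. It does not see the opponent's actions or strategies.

Under (A2), the row player sees the whole column just played. It therefore knows how that column fared against each of its own past actions. This would be enough to recompute $w'_t$, except that DAH normalizes $u'_t$ by a sum over unseen columns. We replace this normalization with a scalar multiplier that both players can compute.

Set $K_T=80L_T$, and let $T_0$ be the least power of two with $\sqrt{T_0}\ge51K_{T_0}^2$. Play uniformly before round $T_0$, and set $Z_{T_0}=(1,\dots,1)$. At the start of each epoch $T\ge T_0$, set
$$\eta=\frac1{50K_T\sqrt T},\qquad \phi_T=1/Z_T,\qquad \alpha_T=0.$$
Within the epoch, the row player uses
$$
\begin{gathered}
x_t=Z_t/\|Z_t\|,\qquad f_t=\min\{\phi_t,\sqrt T\},\qquad w_t=f_t(i_t),\\
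Z_{t+1}=Z_t\Big(1+\frac{f_t}{t}\Big),\qquad
\phi_{t+1}=\frac{\phi_t\exp\big(-\eta(w'_t\ell_t-\alpha_t)\big)}{(1+f_t/t)^2},\\
\alpha_{t+1}=\alpha_t+\eta(1-w_t).
\end{gathered}\tag{DAH-U}
$$
Again the column player is symmetric.

### 3.1 Continuous-time illustration

The auxiliary strategy is now $u=x\phi$, and its mass need not be one. Without noise or clipping,
$$\dot u=-\eta\,u\,(Au'-\alpha)-\frac{u\,(\phi+\|u\|)}{t},\qquad \dot\alpha=\eta(1-\|u\|).$$
The normalization of $x$, which the opponent cannot compute, contributes only the extra damping $\|u\|/t$. With $\chi=\langle u,\phi\rangle$, the energy
$$V=\|u\|+\|u'\|+\tfrac12(\alpha^2+\alpha'^2)$$
satisfies
$$\dot V\le\eta(\alpha+\alpha')-(\chi+\chi')/t .$$
The drift $\eta(\alpha+\alpha')$ also appears in the derivative of $\log u(i)+\log u'(j)$. Subtracting removes it and leaves the gap together with the same dissipation as before.

### 3.2 Discrete-time convergence analysis

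**Theorem 2.** *Assume (A2). Each player can run DAH-U from its own actions and loss vectors alone, with $O(d+t)$ operations in round $t$. There is a universal constant $C$ such that, with probability at least $1-\delta$,*
$$\operatorname{gap}(x_t,x'_t)\le\frac{C\,L_t^2}{\sqrt t}\qquad\text{for all }t\ge1.$$

A standard safeguard protects a player whose opponent deviates. Write $\operatorname{Reg}_t=\max_i\sum_{s\le t}\langle x_s-e_i,\ell_s\rangle$.

**Corollary 1.** *Let a player switch permanently from DAH-U to anytime Hedge once $\operatorname{Reg}_t>(2C+4)L_t^2\sqrt t$. Its regret is then $O(L_t^2\sqrt t)$ on every loss sequence. If both players use this rule, the bound of Theorem 2 holds with probability at least $1-2\delta$.*

## 4 Lower bounds

Both results of this section allow one randomized algorithm to control the two players and to see all of their feedback.

### 4.1 Optimality of the rate

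**Theorem 3.** *Assume (A2). Let $d$ be sufficiently large and let $\log d\le t\le d^{1/8}$. For every algorithm there is an $A\in\{\pm1\}^{d\times d}$ with*
$$\mathbb E\operatorname{gap}(x_t,x'_t)\ge\tfrac14\sqrt{\log d/t}.$$

Some upper limit on $t$ is necessary, since under (A2) a player can eventually learn the entire matrix.

### 4.2 Difficulty with generic gradient noise

Consider a different kind of feedback:
$$\text{the entries of }\ell_t,\ell'_t\text{ are conditionally independent signs with means }Ax'_t,\ -A^\top x_t.\tag{A3}$$
This noise is bounded and unbiased. Each entry has the same conditional law as under (A1) with $\pm1$ payoffs. However, the entries no longer come from a common sampled action.

**Theorem 4.** *Assume (A3), and fix $a>2/5$ and $c,p>0$. No algorithm guarantees, for every $d$ and $A$, that with probability at least $3/4$*
$$\operatorname{gap}(x_t,x'_t)\le c\log^p(dt)\,t^{-a}\qquad\text{for all }t\ge1.$$

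**Related prior work.** Theorem 3 is in the spirit of the random-game lower bound of Klein and Young [17]. Theorem 4 combines two known ideas: a chain whose next link is hidden by noise [18], and the observation that nearly optimal play carries little information [11].

## 5 Conclusion

In large zero-sum games with sampled actions, last-iterate convergence costs only logarithmic factors, even for uncoupled players who keep nearly optimal regret. Modeling the samples as generic gradient noise provably loses a power of $t$.

We have not determined the optimal power of the logarithm or the optimal exponent under (A3). The uncoupled implementation needs exact payoffs, and its constants are large.

## A Notation and preliminaries

Let $\mathbb E_s$ denote expectation given everything before the draws of round $s$. For vectors $h,h'$ determined by that past, (A1) gives
$$\mathbb E_s[h'(i'_s)\ell_s]=A(x'_sh'),\qquad \mathbb E_s[h(i_s)\ell'_s]=-A^\top(x_sh).\tag{1}$$

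We apply the formula for $\operatorname{gap}$ to arbitrary pairs of real vectors. It is subadditive and positively homogeneous, and $\operatorname{gap}(r,r')\le\|r\|+\|r'\|$. Note that $L_t>3$, and that the sum of $\sqrt T$ over powers of two $T\le t$ is at most $3.42\sqrt t$. When we analyze epoch $T$, the index $2T$ refers to values before the next reset.

The first lemma is a standard form of Freedman's inequality.

**Lemma 1.** *Let $\zeta_s\in[-1,1]$ be determined by the end of round $s$. With probability at least $1-e^{-L}$, for all $t$,*
$$\sum_{s<t}(\zeta_s-\mathbb E_s\zeta_s)\le\sum_{s<t}\mathbb E_s\zeta_s^2+L .$$

*Proof.* Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb E_se^{\zeta_s}\le\exp(\mathbb E_s\zeta_s+\mathbb E_s\zeta_s^2)$. Apply Ville's inequality to the resulting supermartingale. ∎

**Lemma 2.** *If $|a|\le1/3$ and $0\le b\le1/3$, then $e^{-a}/(1+b)\le1-a+a^2-b/2$.*

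*Proof.* Combine $1/(1+b)\le1-3b/4$ with $2/3\le e^{-a}\le1-a+a^2$. ∎

## B Analysis of Theorem 1

Fix an epoch $T$ and a time $t\in[T,2T]$. Sums run over $T\le s<t$, and $L=L_T$. Define
$$a_s=\eta w'_s\ell_s,\qquad b_s=\frac{f_s}{9T},\qquad \chi_s=\langle u_s,f_s\rangle=\mathbb E_sw_s^2 .$$

Since $s+\sqrt T\le3T$, we have $f_s,f'_s\le3\sqrt T$, and so $|a_s|\le3/14$. Also,
$$b_s\le\frac13\cdot\frac{u_s}{X_s+u_s}\le\frac13\min\Big\{1,\ \log\frac{X_{s+1}}{X_s}\Big\}.$$
As $X_T(i)\ge1/m$ and $X_t(i)\le2T$, this gives $\sum b_s(i)\le L/3$ for every $i$.

By Lemma 2, the logarithm of the normalizing constant in the update of $u_s$ is at most $-\langle u_s,a_s\rangle+(\eta w'_s)^2-\chi_s/(18T)$. Hence
$$\log\frac{u_{s+1}(i)}{u_s(i)}\ge Y_s-b_s(i)+\frac{\chi_s}{18T},\qquad\text{where } Y_s=\langle u_s-e_i,a_s\rangle-(\eta w'_s)^2 .$$
The left side sums to at most $\log m\le L$, so
$$\sum Y_s\le\frac43L-\sum\frac{\chi_s}{18T}.$$

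We have $|Y_s|\le3\eta w'_s\le1$. By (1), $\mathbb E_sY_s=\eta\langle u_s-e_i,Au'_s\rangle-\eta^2\chi'_s$. Lemma 1 applied to $-Y_s$ therefore gives, for all $t\in[T,2T]$,
$$\eta\sum\langle u_s-e_i,Au'_s\rangle\le\frac73L+\sum\Big(10\eta^2\chi'_s-\frac{\chi_s}{18T}\Big),\tag{2}$$
except with probability $e^{-L}$. The total failure probability over all actions of both players and all epochs is at most $\sum_T2d\,e^{-L_T}\le\delta$.

Add (2) to its analog for a column $j$. The terms $u_s^\top Au'_s$ cancel. The terms in $\chi_s,\chi'_s$ have nonpositive sum because $10\eta^2\le1/(18T)$. Maximizing over $i$ and $j$,
$$\operatorname{gap}\Big(\sum u_s,\sum u'_s\Big)\le\frac{14L}{3\eta}\le66L_T\sqrt T .$$

Finally, let $t$ be a round of epoch $T$. Summing over the epochs up to $T$ and using subadditivity,
$$(t+\sqrt T)\operatorname{gap}(x_t,x'_t)\le2+2\sqrt T+66\cdot3.42\,L_t\sqrt t\le230L_t\sqrt t .\qquad∎$$

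## C Analysis of Theorem 2

**Proof outline.** Lemma 3 shows that the method is uncoupled. Lemma 4 bounds the energy, the gap of the summed auxiliary strategies, and the error in their mass by one induction. The main proof transfers these bounds to the played strategies.

**Lemma 3.** *Under (A2), the row player can compute $w'_t$ in $O(t)$ operations after observing $\ell_t$. The same holds for the column player and $w_t$.*

*Proof.* By induction, the row player knows $w_s$, $w'_s$ and $\alpha'_s$ for $s<t$. For a fixed column $j$, the two scalars $Z'_s(j)$ and $\phi'_s(j)$ start from $1$ at $s=T_0$. Besides the common schedule, their updates and resets use only $w_s$, $\alpha'_s$ and $\ell'_s(j)=-A_{i_sj}$. For $j=i'_t$, we have $A_{i_sj}=\ell_t(i_s)$. The row player can thus replay the recursion for this column, without knowing its index, and obtain $w'_t=\min\{\phi'_t(i'_t),\sqrt T\}$. ∎

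### C.1 Preliminary definitions and results

Fix an epoch $T\ge T_0$. Write $L=L_T$, $K=K_T$ and $\kappa=\eta K\sqrt T=1/50$. Since $\sqrt T/L_T^2$ is increasing for $T\ge T_0$, we have $\sqrt T\ge51K^2$. Define
$$u_s=x_s\phi_s,\qquad \bar u_s=x_sf_s,\qquad \mu_s=\|\bar u_s\|,\qquad \chi_s=\langle u_s,f_s\rangle .$$
Then
$$\mathbb E_sw_s=\mu_s\le\|u_s\|,\qquad \mathbb E_sw_s^2\le\chi_s,\qquad \|u_s-\bar u_s\|=\|u_s\|-\mu_s\le\chi_s/\sqrt T.\tag{3}$$
The last bound holds because $u_s$ and $\bar u_s$ differ only where $f_s=\sqrt T$.

With sums over $T\le s<t$, set
$$
\begin{gathered}
U_t=\sum\bar u_s,\qquad M_t=\sum(1-\mu_s),\qquad S_t=\frac1T\sum(\chi_s+\chi'_s),\\
V_t=\|u_t\|+\|u'_t\|+\tfrac12(\alpha_t^2+\alpha_t'^2).
\end{gathered}
$$
Let $a_s=\eta(w'_s\ell_s-\alpha_s)$. The updates imply
$$\|Z_{s+1}\|=\|Z_s\|\Big(1+\frac{\mu_s}s\Big),\qquad x_{s+1}=\frac{sx_s+\bar u_s}{s+\mu_s},\tag{4}$$
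$$u_{s+1}=\frac{u_se^{-a_s}}{(1+f_s/s)(1+\mu_s/s)},\qquad u_t=\frac{Z_T\exp(-\sum a_s)}{Z_t\,\|Z_t\|}.\tag{5}$$

**The good event.** Consider the sequences
$$\eta w_s,\qquad \eta w'_s,\qquad \eta w'_s\ell_s(i)\ \ (i\le m),\qquad \eta w_s\ell'_s(j)\ \ (j\le n),\qquad \xi_s\mathbf 1\{V_s\le K\},$$
where
$$\xi_s=-\eta w'_s\langle u_s,\ell_s\rangle-\eta w_s\langle u'_s,\ell'_s\rangle-\eta\alpha_sw_s-\eta\alpha'_sw'_s+3\eta^2K(w_s^2+w_s'^2).$$
If $V_s\le K$, then $\|u_s\|,\|u'_s\|,|\alpha_s|,|\alpha'_s|\le K$. So each listed sequence $\zeta_s$ satisfies
$$|\zeta_s|\le3\eta K(w_s+w'_s)\le6\kappa\le1,\qquad \mathbb E_s\zeta_s^2\le18\kappa^2(\chi_s+\chi'_s)/T .$$
There are at most $4d$ sequences per epoch. Apply Lemma 1 to each with both signs. With probability at least $1-\sum_T8d\,e^{-L_T}\ge1-\delta$, all of them satisfy
$$\Big|\sum(\zeta_s-\mathbb E_s\zeta_s)\Big|\le R_t:=\frac{S_t}{100}+L\tag{6}$$
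in every epoch and for every $t\in[T,2T]$. We work on this event from now on.

**Lemma 4.** *In every epoch $T\ge T_0$ and for every $t\in[T,2T]$, each of $V_t$, $\eta|M_t|$, $\eta|M'_t|$ and $\eta\operatorname{gap}(U_t,U'_t)$ is at most $K$.*

*Proof.* We use induction over epochs and over $t$. At $t=T$, we have $u_T(i)=1/\|Z_T\|\le1/m$. So $V_T\le2$, and the other quantities vanish. Now let $t>T$ and assume the claim at all earlier times.

*Step 1: the size of $Z_t$.* By the induction hypothesis,
$$\|U_t\|\le T+K/\eta+K\le T+51K^2\sqrt T\le2T,\tag{7}$$
and the corresponding bound holds in earlier epochs. By (4), each epoch therefore adds at most $2$ to $\log\|Z\|$. Hence
$$\log\|Z_t\|\le\log d+2\log_2(2T)\le3L,$$
and likewise for $Z'_t$.

*Step 2: the energy.* For $T\le s<t$, we have $|a_s|\le\eta(\sqrt T+K)\le1/3$ and $f_s/s\le1/3$. Lemma 2, equation (5) and $s<2T$ give
$$\|u_{s+1}\|-\|u_s\|\le-\eta w'_s\langle u_s,\ell_s\rangle+\eta\alpha_s\|u_s\|+2\eta^2K(w_s'^2+\alpha_s^2)-\frac{\chi_s}{4T}.$$
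Also,
$$\tfrac12(\alpha_{s+1}^2-\alpha_s^2)\le\eta\alpha_s(1-w_s)+\tfrac12\eta^2(1+w_s^2).$$
Add these inequalities and their primed versions. Using $\alpha_s^2,\alpha_s'^2\le2K$,
$$V_{s+1}-V_s\le\eta(\alpha_s+\alpha'_s)+\xi_s+\eta\alpha_s\|u_s\|+\eta\alpha'_s\|u'_s\|+9\eta^2K^2-\frac{\chi_s+\chi'_s}{4T}.$$
By (1) and (3),
$$
\begin{aligned}
\mathbb E_s\xi_s+\eta\alpha_s\|u_s\|+\eta\alpha'_s\|u'_s\|
&\le\eta\,\bar u_s^\top A(u'_s-\bar u'_s)-\eta\,(u_s-\bar u_s)^\top A\bar u'_s\\
&\quad+\eta\alpha_s\|u_s-\bar u_s\|+\eta\alpha'_s\|u'_s-\bar u'_s\|+3\eta^2K(\chi_s+\chi'_s)\\
&\le(2\kappa+3\kappa^2)\,\frac{\chi_s+\chi'_s}{T}.
\end{aligned}
$$
Sum over $s$ and apply (6). Since $V_T+9\kappa^2\le3$ and $\frac14-2\kappa-3\kappa^2\ge\frac15$,
$$V_t+\frac{S_t}5\le3+R_t+\eta\sum(\alpha_s+\alpha'_s).\tag{8}$$

*Step 3: the comparators.* For every row $i$, we have
$$\eta\sum\alpha_s-\eta(AU'_t)_i-R_t\le-\sum a_s(i)\le\log u_t(i)+2\log\|Z_t\|\le\frac{\|u_t\|}2+6L .$$
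The first inequality uses (1) and (6). The second uses (5) and $Z_T(i)\ge1$. The third uses $\log z\le z/2$ and Step 1. In the same way, for every column $j$,
$$\eta\sum\alpha'_s+\eta(A^\top U_t)_j-R_t\le\frac{\|u'_t\|}2+6L .$$
Add both inequalities to (8) and maximize over $i$ and $j$:
$$\eta\operatorname{gap}(U_t,U'_t)+\frac{V_t}2+\frac{S_t}5\le3+12L+3R_t.\tag{9}$$

*Step 4: closing the induction.* Since $\alpha_t=\eta\sum(1-w_s)$, (6) gives
$$\eta|M_t|\le|\alpha_t|+R_t,\qquad \eta|M'_t|\le|\alpha'_t|+R_t.\tag{10}$$
Let $v\in[-1,1]$ be the value of the game. Then
$$\operatorname{gap}(U_t,U'_t)\ge v(\|U_t\|-\|U'_t\|)=v(M'_t-M_t).$$
Using (10) and $|\alpha|\le\alpha^2/8+2$, we obtain $\eta\operatorname{gap}(U_t,U'_t)\ge-V_t/4-4-2R_t$. Substitute this and the definition of $R_t$ into (9):
$$\frac{V_t}4+\frac{3S_t}{20}\le7+17L\le20L .$$
Thus $V_t\le80L=K$, $S_t\le134L$ and $R_t\le3L$. Now (9) gives $\eta\operatorname{gap}(U_t,U'_t)\le3+21L\le K$. Finally, (10) bounds $\eta|M_t|$ and $\eta|M'_t|$ by $\sqrt{2K}+3L\le K$. ∎

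### C.2 Main proof

By (4), $(s+1)x_{s+1}=sx_s+\bar u_s+(1-\mu_s)x_{s+1}$. Summation by parts gives
$$tx_t=Tx_T+U_t+r_t,\qquad r_t=M_tx_t-\sum M_s(x_{s+1}-x_s).$$
By (4) and (7), $\sum\|x_{s+1}-x_s\|\le\sum2\mu_s/T\le4$. Lemma 4 then yields $\|r_t\|\le5K/\eta$, and likewise for $r'_t$. By subadditivity,
$$t\operatorname{gap}(x_t,x'_t)\le T\operatorname{gap}(x_T,x'_T)+\frac{11K}{\eta}=T\operatorname{gap}(x_T,x'_T)+550K_T^2\sqrt T .$$
Summing over epochs, for $t\ge T_0$,
$$t\operatorname{gap}(x_t,x'_t)\le2T_0+1900K_t^2\sqrt t .$$

Minimality of $T_0$ implies $\sqrt t\le73K_t^2$ for every $t\le T_0$. Consequently $T_0\le73K_t^2\sqrt t$ for $t\ge T_0$, and the trivial bound $\operatorname{gap}\le2$ suffices for $t<T_0$. In both cases,
$$\operatorname{gap}(x_t,x'_t)\le2100K_t^2/\sqrt t .$$
Together with Lemma 3, this proves Theorem 2. ∎

### C.3 Proof of Corollary 1

The replay in Lemma 3 is well defined for any loss sequence. At the time of a switch, the regret exceeds the threshold by at most $2$. Anytime Hedge then adds $O(\sqrt{t\log d})$.

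Now let both players run DAH-U without the safeguard. We have $\langle x_s-e_i,Ax'_s\rangle\le\operatorname{gap}(x_s,x'_s)$, and these gaps sum to at most $2CL_t^2\sqrt t$ on the event of Theorem 2. By the Azuma–Hoeffding inequality,
$$\sum_{s\le t}\langle x_s-e_i,\ell_s-Ax'_s\rangle\le4\sqrt{tL_t}$$
except with probability $e^{-2L_t}$. These probabilities sum to at most $\delta$ over all rounds and all actions of both players. So with probability at least $1-2\delta$, neither threshold is ever crossed. ∎

## D Analysis of Theorem 3

Let $\gamma=\frac12\sqrt{\log d/t}\le\frac12$. Choose a row $I$ uniformly. Given $I$, let the entries of $A$ be independent signs, with mean $-\gamma$ in row $I$ and mean $0$ elsewhere. Before choosing $(x_t,x'_t)$, the algorithm sees at most $t$ rows and at most $t$ columns. By revealing extra columns at the end, we may assume that it sees exactly $t$ distinct columns $j_1,\dots,j_t$.

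**A simulated run.** Given $I$, draw a table $G\in\{\pm1\}^{d\times t}$ distributed like $t$ columns of $A$. When the $k$-th new column is requested, fill its unseen entries from column $k$ of $G$. When a new row is requested, fill its unseen entries with fresh unbiased signs.

The real and simulated runs can be coupled to agree outside the event $\mathcal B$ that row $I$ is requested. The simulated output $(x,x')$ and the set of requested rows are functions of $G$ and of randomness independent of $(I,G)$.

Let $\Delta$ be the largest deviation of a row average of $A$ from its mean, so $\mathbb E\Delta\le\sqrt{2\log(2d)/d}$. Test $x$ against the uniform column strategy and $x'$ against row $I$. This gives
$$\operatorname{gap}(x,x')\ge-\gamma x(I)-\Delta-(Ax')_I .$$
Outside $\mathcal B$, the unseen entries of row $I$ have conditional mean $-\gamma$. Define
$$W=\sum_kx'(j_k)(G_{Ik}+\gamma),\qquad |W|\le2 .$$
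Since the real gap is nonnegative on $\mathcal B$,
$$\mathbb E\operatorname{gap}(x_t,x'_t)\ge\gamma-3\,\mathbb P(\mathcal B)-\mathbb E\,x(I)-\mathbb E\Delta-\mathbb EW.\tag{11}$$

**Change of measure.** Let $\mathbb E^0$ refer to a table of unbiased signs. The likelihood ratio for $I=i$ is $\Lambda_i=\prod_k(1-\gamma G_{ik})$, and
$$\mathbb E^0\Lambda_i^2=(1+\gamma^2)^t\le d^{1/4}.$$
Hence $\mathbb E^0\max_i\Lambda_i\le d^{5/8}$. Averaging over $I$, we get
$$\mathbb P(\mathcal B)\le t\,d^{-3/8},\qquad \mathbb E\,x(I)\le d^{-3/8}.$$
For each $k$, the variables $\Lambda_i(G_{ik}+\gamma)$ are independent across $i$ under $\mathbb E^0$. They have mean zero and second moment at most $4d^{1/4}$. Therefore
$$\mathbb EW\le\frac1d\,\mathbb E^0\max_k\Big|\sum_i\Lambda_i(G_{ik}+\gamma)\Big|\le2\sqrt t\,d^{-3/8}.$$

As $t\le d^{1/8}$, all terms subtracted in (11) are $O(d^{-1/4})$, while $\gamma\ge\frac12d^{-1/16}$. For large $d$, the expected gap is at least $\gamma/2$, and some fixed $A$ attains this bound. ∎

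## E Analysis of Theorem 4

Suppose such an algorithm exists. We may assume $a<1/2$. Take a large integer $H$, and set $N=\lceil H^{1/5}\rceil$, $D=H^{10}$ and $d=2D$.

**The game.** Independently choose two uniformly random sequences $r_1,\dots,r_N$ and $c_1,\dots,c_N$, each of distinct elements of $\{1,\dots,D\}$. Define $B\in\mathbb R^{D\times D}$ by $B_{r_kc_k}=1$, by $B_{r_kc_{k-1}}=-1$ for $k\ge2$, and by zero elsewhere. Let $b=e_{r_1}/(2N)$.

Each player has two actions, with signs $\pm$, for each of $D$ positions. The payoff is
$$A_{(\sigma,c),(\sigma',r)}=\tfrac14\sigma'(\sigma B_{rc}-b_r)\in[-\tfrac12,\tfrac12].$$
Let $y,y'\in\mathbb R^D$ be the signed masses of $x,x'$, so that $y(c)=x(+,c)-x(-,c)$. Then
$$4\operatorname{gap}(x,x')=\|By-b\|_\infty+\|B^\top y'\|_\infty+\langle b,y'\rangle .$$
We have $b=By_\star$ for $y_\star=\sum_ke_{c_k}/(2N)$. Thus $\langle b,y'\rangle\ge-\frac12\|B^\top y'\|_\infty$.

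Number the *nodes* $r_1,c_1,\dots,r_N,c_N$ from $1$ to $2N$. Let $z_k$ be the signed mass on node $k$, taken from $y'$ for odd $k$ and from $y$ for even $k$. Put $z_0=1/(2N)$ and $z_{2N+1}=0$. The entry of $By-b$ or $B^\top y'$ at node $k$ is $\pm(z_{k+1}-z_{k-1})$, and all other entries vanish. Hence
$$8\operatorname{gap}(x,x')\ge\max_{1\le k\le2N}|z_{k+1}-z_{k-1}|.\tag{12}$$

**An ideal process.** Write $z_{k,t}$ for these masses in round $t$. Define a *level* $k_t$, starting from $k_1=1$. A level $k<2N$ increases by one after the round in which the sum of $z_{k,s}^2$, over rounds spent at level $k$, first reaches $1$.

In the ideal process, the feedback means are computed with $z_{l,t}$ replaced by zero for all $l>k_t$. We claim that in this process, for $2\le l\le2N$,
$$\mathbb E\big[z_{l,t}^2\mathbf 1\{k_t<l\}\big]\le2/\sqrt D.\tag{13}$$

To see this, condition on nodes $1,\dots,l-1$. Node $l$ is then uniform over at least $D-N$ positions. Until level $l$ is reached, nodes $l,\dots,2N$ affect the feedback in only one way. During level $l-1$, the means of the two actions at node $l$ are shifted by $\pm z_{l-1,s}/4$.

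Let $Q$ be the law with this shift omitted, stopped at level $l$. It does not depend on node $l$. Let $\Lambda_h$ be the likelihood ratio before round $t$ when node $l$ is at position $h$.

Shifting the mean of a sign from $\nu\in[-\frac12,\frac12]$ by $\epsilon$ has chi-square divergence $\epsilon^2/(1-\nu^2)\le4\epsilon^2/3$. So the likelihood ratio of one round at level $l-1$ has conditional second moment at most $\exp(z_{l-1,s}^2/6)$. On $\{k_t<l\}$, these squared masses sum to less than $1$. Therefore
$$\mathbb E_Q[\Lambda_h^2\mathbf 1\{k_t<l\}]\le e^{1/6}\le2 .$$
The fourth powers of a player's signed masses sum to at most $1$. Averaging over $h$ and applying Cauchy–Schwarz bounds the left side of (13) by $\sqrt{2/(D-N)}\le2/\sqrt D$.

**Comparison with the real process.** Node $1$ is never zeroed, so the common term $\langle b,y'\rangle$ is the same in both processes. The squared differences between the real and ideal means in round $t$ therefore sum to at most $\frac12\sum_{l>k_t}z_{l,t}^2$.

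By the chain rule and (13), the KL divergence from the ideal to the real joint law of the nodes and the first $H$ rounds is at most $4NH/\sqrt D=o(1)$. By Pinsker's inequality, the assumed guarantee holds through round $H$ in the ideal process with probability at least $3/4-o(1)$.

By (13) and Markov's inequality, we also have
$$|z_{l,t}|\le1/H\qquad\text{for all }t\le H\text{ and }l>k_t,$$
except with probability $4NH^3/\sqrt D=o(1)$. Fix an outcome on which both statements hold.

**The contradiction.** While $k_t<2N$, apply (12) at node $k_t+1$ to get
$$|z_{k_t,t}|\le8\operatorname{gap}(x_t,x'_t)+1/H .$$
Each increase of the level uses at least one unit of $\sum_tz_{k_t,t}^2$. Since $1-2a<1/5$, for large $H$ we obtain
$$k_H\le1+O\big(H^{1-2a}\log^{2p}H\big)<2N .$$
It follows that $|z_{2N,H}|\le1/H$. Summing (12) over the $N$ odd nodes,
$$8N\operatorname{gap}(x_H,x'_H)\ge|z_0-z_{2N,H}|\ge\frac1{2N}-\frac1H .$$
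Thus $\operatorname{gap}(x_H,x'_H)=\Omega(H^{-2/5})$, which contradicts $a>2/5$ for large $H$. ∎
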